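# Unbiased Monte Carlo Estimators of Optimal Portfolios in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an investor who maximizes the expected utility of terminal wealth in an incomplete diffusion market. The coefficients are bounded and smooth, relative risk aversion is smooth and lies between two positive constants, and the derivatives obey a growth condition that every Gevrey class satisfies. The Bellman equation is fully nonlinear and may be degenerate. We show that, at any horizon, the value function and each optimal portfolio weight are the exact means of random variables that have finite variance and can be simulated at finite expected cost. Sample means therefore have a centered Gaussian limit, and a root mean square error $\varepsilon$ takes $O(\varepsilon^{-2})$ matrix operations and evaluations of the data and their derivatives. The constant is independent of the dimension if the drift and the Hilbert–Schmidt norm of the volatility of the state variables are bounded uniformly. It is $d^{O(\log\log d)}$ for $d$ state variables of unit size. For the value function, the exponent 2 cannot be lowered uniformly in the dimension.

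**Keywords:** *Monte Carlo estimators, incomplete markets, bias correction, Bellman equation, curse of dimensionality.*

## 1 Introduction

Dynamic asset allocation calls for the value function

$$V(t,x,y)=\sup_a \mathbf E\,[\,U(e^{x_T})\mid x_t=x,\ Y_t=y\,] \tag{1}$$

and for the portfolio that attains it. Here $x$ is log wealth and $Y$ is a vector of state variables, often a long one. In a complete market the optimal weights are given by expectations of functionals of an uncontrolled diffusion (Ocone and Karatzas (1991)), and can be computed by simulation (Detemple, Garcia and Rindisbacher (2003a)).

Building on Duffie and Glynn (1995), Detemple, Garcia and Rindisbacher (2003b) analyze the resulting error. Discretization shifts its limit law and distorts confidence intervals. They write the leading part of the shift as the mean of a variable that can be simulated, and subtract it. Their benchmark is an ideal sampler whose draws have exactly the right mean.

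This paper constructs such a sampler without assuming that the market is complete. The difficulty is that the process to be simulated now depends on second derivatives of the unknown function $V$. With a general utility the Bellman equation is fully nonlinear (see Zariphopoulou (2009)).

Several numerical methods apply to this problem or to its neighbors.

- Splitting and regression schemes (Nadtochiy and Zariphopoulou (2013), Brandt et al. (2005), Fahim, Touzi and Warin (2011)) are biased and must approximate functions of the whole state.
- Multilevel Picard methods reach the cost $\varepsilon^{-2-\eta}$ for semilinear heat equations (Hutzenthaler, Jentzen and Kruse (2022)). They are also biased, and their error can grow superpolynomially in the dimension for control problems (Hutzenthaler and Nguyen (2025)). The recent preprint [22] restores polynomial cost for a class of semilinear equations.
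- Branching representations are unbiased (Henry-Labordère et al. (2019), Nguwi, Penent and Privault (2023)), but their integrability is established for short horizons or small nonlinearities.
- The nested estimators of Syed and Wang (2023) and Şen, Hu and Kuhn (2026) concern a fixed number of stages.

Our main result, Theorem 3, gives unbiased estimators of the value and of the optimal weights, with finite variance and finite expected cost. It needs bounded smooth data (Assumption A), but no ellipticity and no smallness of the horizon or of the unhedgeable risk. We know of no published estimator with these properties for this problem. Theorem 4 shows that the resulting exponent in $\varepsilon$ is optimal for the value.

The construction iterates the bias correction. The bias of any simulated policy is exactly the mean of a small expression in the first two derivatives of $V$. We estimate those derivatives with a better policy. Their bias involves two more derivatives, which we estimate with a still better policy, and so on. Each correction is computed only with a small probability. When accuracy improves slightly faster than geometrically, it outruns the growth of the derivatives, while the product of the probabilities outruns the cost of the policies.

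Several ingredients are classical. Exact corrections for frozen coefficients appear in Bally and Kohatsu-Higa (2015) and Henry-Labordère, Tan and Touzi (2017). Random truncation is used by Rhee and Glynn (2015) and, for reciprocals, by Booth (2007). Nguwi, Penent and Privault (2023) carry derivatives of increasing order along a tree. Offsetting a loss of derivatives by rapid convergence goes back to Moser (1961).

The result concerns complexity. Its constants are very large, and we make no claim about practical performance.

Section 2 presents the model. Section 3 derives the bias of Euler estimators and builds preliminary policies. Section 4 removes the bias. Section 5 gives applications and Section 6 concludes. The proofs are in Appendix A.

## 2 The portfolio problem

### 2.1 The market

Let $W=(W^1,W^2)$ be a Brownian motion in $\mathbb R^m\times\mathbb R^{m'}$. The $m$ stocks span $W^1$ only. The state $Z=(x,Y)\in\mathbb R^{1+d}$ follows

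$$dx_s=\big(r(Y_s)+a_s\cdot\theta(Y_s)-\tfrac12|a_s|^2\big)ds+a_s\cdot dW^1_s,\qquad dY_s=b(Y_s)ds+\sigma(Y_s)dW_s, \tag{2}$$

with $\sigma=(\sigma_1,\sigma_2)$. Here $r$ is the short rate and $\theta$ the market price of risk. The action $a$ is progressively measurable, with $\int|a|^2ds<\infty$. It is the vector of weights multiplied by the transpose of the invertible stock volatility matrix. Each weight is thus a known multiple of $e\cdot a$ for some unit vector $e$.

We abbreviate (2) as $dZ=\mu(Z,a)ds+\Sigma(Z,a)dW$ and write $L^a$ for the generator. Put $u(x)=U(e^x)$, and let $R_U=1-u''/u'$ be relative risk aversion. Derivatives are measured by their norms as multilinear maps between Euclidean spaces.

**Assumption A.** The data are $C^\infty$ and $u'>0$. For some $K\ge2$, with $K_k=\exp(K(k+1)^K)$:

- $1/K\le R_U\le K$ and $\|\sigma\|_{op}\le K$;
- $|R_U^{(k)}|,\ |D^kr|,\ |D^k\theta|\le K_k$ for $k\ge0$;
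- $|D^kb|,\ |D^k\sigma|\le K_k$ for $k\ge1$, with values of $D^k\sigma$ measured in the Hilbert–Schmidt norm.

In addition, $|b|\le\Lambda$ and $\|\sigma\|_{HS}\le\Lambda$ for some $\Lambda\ge1$.

Throughout, $C$ denotes a constant that depends only on $K$ and $T$. A sequence is *moderate* if it is at most $\exp(C(k+1)^C)$, and $C_k$ denotes any such sequence. Both may change from line to line. The dimension will enter only through

$$\Lambda_*=(3\Lambda)^{\log\log(3\Lambda)}.$$

Note that $\Lambda_*^C$ absorbs constants and fixed powers of $\Lambda$.

The *cost* of an algorithm counts pointwise evaluations of the data and their directional derivatives, uniform and Gaussian draws, and operations on real numbers, vectors and matrices. A matrix operation takes a number of real operations polynomial in $d+m+m'$. Algorithms may depend on $K$, $T$ and $\Lambda$.

### 2.2 Bounds on the value function

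**Theorem 1:** *Under Assumption A, $V$ is smooth. The functions $V_x$ and $A=V_x-V_{xx}$ lie in $[c_0u'(x),\,u'(x)/c_0]$, where $c_0\in(0,1]$ depends only on $K$ and $T$. The feedback*

$$\pi=(\theta V_x+\sigma_1^\top V_{xy})/A \tag{3}$$

*is optimal, and for every $a\in\mathbb R^m$,*

$$V_t+L^aV=-\tfrac12A\,(a-\pi)\cdot(a-\pi). \tag{4}$$

*For every $k\ge0$,*

$$|D^{k+1}V|+\Lambda^{-2}|\partial_tD^kV|\le C_ku'(x),\qquad |D^k\pi|+\Lambda^{-2}|\partial_tD^k\pi|\le C_k.$$

We write $\bar\pi_k$ for the bound on $|D^k\pi|$. What matters below is that the bounds are moderate and independent of the dimension.

The proof uses the change of measure with which Kramkov and Sîrbu (2006) obtain two derivatives in wealth, together with BMO estimates in the spirit of Kramkov and Weston (2016). Fromm and Imkeller (2017) prove a related Lipschitz estimate for utilities on the real line.

## 3 Euler estimators and their bias

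### 3.1 An exact expression for the bias

A *run* from $(t,z)$ is an Euler path on a deterministic grid of mesh at most $h\le1$. At each grid date an action with $|a|\le\bar\pi_0$ is chosen, using the past and independent auxiliary draws. Until the next date,

$$dZ=\mu(\bar Z,a)ds+\Sigma(\bar Z,a)dW,$$

where $\bar Z$ is the state at the last grid date. The *payoff* of the run is $u(x_T)$.

Let $\mu,\Sigma$ denote the coefficients at $(Z_s,a_s)$, and $\bar\mu,\bar\Sigma$ those at $(\bar Z_s,a_s)$. Itô's formula and (4) give

$$V(t,z)=\mathbf E\Big[u(x_T)+\int_t^T\Big(\mathcal G_s+\tfrac12A\,(a_s-\pi)\cdot(a_s-\pi)\Big)ds\Big], \tag{5}$$

$$\mathcal G_s=DV[\mu-\bar\mu]+\tfrac12\sum_jD^2V[\Sigma_j-\bar\Sigma_j,\ \Sigma_j+\bar\Sigma_j].$$

Here $\Sigma_j$ is the $j$th column, and $V$, $A$ and $\pi$ are evaluated at $(s,Z_s)$. The first part of the bias comes from discretization and satisfies $\|\mathcal G_s\|_2\le C\Lambda^2\sqrt h\,u'(x)$. The second part is quadratic in the error of the policy.

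### 3.2 Preliminary estimators

The following rule turns a procedure for generating runs, called the *pilot*, into a more accurate one. It is a simulated policy improvement step, hence a relative of Newton's method (Puterman and Brumelle (1979)). The hedging demand is estimated by a covariation, as in Cvitanić, Goukasian and Zapatero (2003).

Fix $\tau\in(0,1)$ and put

$$N=\lceil\Lambda^4\tau^{-3}\rceil,\qquad M=\lceil\Lambda^6\tau^{-8}\rceil,\qquad \Pi_\tau=\sigma_1^\top\sigma_1(\sigma_1^\top\sigma_1+\tau^2I)^{-1}.$$

The filter $\Pi_\tau$ removes the dependence on the number of stocks, because

$$\|\Pi_\tau\|_{op}\le1,\qquad \operatorname{tr}\Pi_\tau^2\le\Lambda^2/\tau^2,\qquad\|(I-\Pi_\tau)\sigma_1^\top\|_{op}\le\tau. \tag{6}$$

The multiples of $\tau$ cut $[t,T]$ into blocks. Divide a block by dates $t_0<\dots<t_N$ with equal spacing $h$, so that $\Lambda^2\sqrt h\le\tau^2$. Let $(x_i,y_i)$ be the state at $t_i$. If $|x_i-x_0|>\tau^{1/10}$, take the action $0$. Otherwise repeat these steps independently $M$ times:

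1. Simulate a fresh Euler path of $Y$ from $(t_i,y_i)$ to $t_N$. Call its endpoint $\tilde y$ and its first $W^1$ increment $\Delta$.
2. Run the pilot from date $t_N$ at each of the states $(x_0+j\tau^{1/10},\tilde y)$, $|j|\le5$.
3. Interpolate the eleven payoffs by a polynomial $p$ of degree 10 in log wealth.

In (3), replace $V_x$, $V_{xx}$ and $\sigma_1^\top V_{xy}$ by the averages of $p'(x_i)$, $p''(x_i)$ and $p'(x_i)\Pi_\tau(y_i)\Delta/h$. Raise the denominator to $c_0u'(x_i)$ if it is smaller. The action is the projection of the result on the ball of radius $\bar\pi_0$.

Iterating this rule gives estimators of polynomial cost.

**Theorem 2:** *Under Assumption A there is an absolute constant $\ell\geq 1$ with the following property. For $0<\gamma\le1$, $k\ge0$, any $(t,z)$ and unit vectors $v_1,\dots,v_k$, the vector $D^k\pi(t,z)[v_1,\dots,v_k]$ has an estimator of norm at most $\bar\pi_k$, with root mean square error at most $\gamma$ and cost at most $C_k\gamma^{-\ell}\Lambda_*^C$.*

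The exponent $\ell$ is large, but it will not affect the final rate.

## 4 Unbiased estimators

### 4.1 Runs with derivatives

To apply (5) to derivatives of $V$, we compute in the algebra

$$\mathbb A_k=\mathbb R[\lambda_1,\dots,\lambda_k]/(\lambda_1^2,\dots,\lambda_k^2).$$

A *jet* is a sum $z=\sum_{I\subset\{1,\dots,k\}}z_I\lambda^I$ with vector coefficients. Its base point is $z_\emptyset$. The norm $|z|=\sum_I|z_I|$ is submultiplicative. A smooth map $F$ extends to jets by Taylor's formula, so that $F(z)_\emptyset=F(z_\emptyset)$ and

$$F(z)_I=\sum_{P}D^{|P|}F(z_\emptyset)[z_J:J\in P], \tag{7}$$

where $P$ ranges over the partitions of $I$. In particular, the coefficient of $\lambda_1\cdots\lambda_k$ in $V(t,z+\sum\lambda_iv_i)$ is $D^kV(t,z)[v_1,\dots,v_k]$. We call it the top coefficient.

A *$\delta$-run* is a run in $\mathbb A_k$ from $z+\sum\lambda_iv_i$, with $\lceil T\Lambda^4\delta^{-2}\rceil$ equal steps and the real Brownian motion $W$. Its actions are jets. To obtain the action at a grid date, expand $\pi$ at $\bar Z$ by (7), factor the norms out of the directions, and replace each derivative by a fresh estimator from Theorem 2 with $\gamma=\delta^2$. This includes the derivative of order zero.

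The chain rule, Itô's formula and the identity (4) all extend to $\mathbb A_k$. Lemma 4 supplies the required moments. Hence (5) holds for $\delta$-runs as an identity between jets.

### 4.2 The recursion

Put $\ell_1=2\ell+4$, $q=1+1/(4\ell_1)$ and $\delta_n=\delta_0^{q^n}$. The number $\delta_0=(3\Lambda)^{-C}$ is fixed in the proof.

A *call of depth $n$* receives $(t,z)$ and $k\le2n+2$ unit vectors, and estimates $D^kV(t,z)[v_1,\dots,v_k]$. It proceeds in two steps.

1. Average the top coefficients of the payoffs of $\lceil1/\delta_n\rceil$ independent $\delta_n$-runs.
2. With probability $\delta_n$, add the top coefficient of $\mathcal C/\delta_n$, where $\mathcal C$ is defined next.

Draw another $\delta_n$-run, a uniform time $s\in[t,T]$ and a standard Gaussian vector $\xi=(\xi^1,\xi^2)$, all independent. By (7), the coefficients of $DV(s,Z_s)[v]$ and $D^2V(s,Z_s)[v,w]$, for jets $v,w$, are known linear combinations of derivatives of $V$ of order at most $k+2$ in unit directions. A hat will mean that each such derivative is replaced by a fresh call of depth $n+1$.

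With $e_0$ the direction of log wealth, define

$$g=(\xi^1\cdot a_s)(V_x-V_{xx})-(\xi^1\cdot\theta)V_x-D^2V[e_0,(0,\sigma_1\xi^1)]=A\,\xi^1\cdot(a_s-\pi).$$

Let $A_0=u'(x_{s,\emptyset})/c_0$ and $\varrho=1-c_0^2/2$. Draw an independent integer $L$ with $\mathbf P(L\ge l)=\varrho^l$, and estimate $1/A$ by

$$\hat I=A_0^{-1}\sum_{l=0}^L\varrho^{-l}\prod_{i=1}^l(1-\hat A_i/A_0). \tag{8}$$

The correction is

$$\mathcal C=(T-t)\Big(\widehat{DV}[\mu-\bar\mu]+\tfrac12\widehat{D^2V}[(\Sigma-\bar\Sigma)\xi,(\Sigma+\bar\Sigma)\xi]+\tfrac12\hat g_1\hat g_2\hat I\Big). \tag{9}$$

Subscripts denote conditionally independent copies.

The estimator $\hat V$ of the value is a call of depth 0 with $k=0$. For a unit vector $e\in\mathbb R^m$, the portfolio estimator is

$$\hat\pi_e=\big((e\cdot\theta)\widehat{V_x}+\widehat{D^2V}[e_0,(0,\sigma_1e)]\big)\hat I. \tag{10}$$

In (10), all hats, including those inside $\hat I$, are calls of depth 0 at $(t,z)$, and $A_0=u'(x)/c_0$.

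### 4.3 Asymptotic properties

**Theorem 3:** *Let Assumption A hold and let $T<\infty$. For every $(t,z)$ and every unit vector $e$, the recursions defining $\hat V$ and $\hat\pi_e$ stop almost surely and have expected cost at most $\Lambda_*^C$. Moreover,*

$$\mathbf E\hat V=V(t,z),\qquad \mathbf E\hat\pi_e=e\cdot\pi(t,z),\qquad \operatorname{var}\hat V\le Cu'(x)^2,\qquad\operatorname{var}\hat\pi_e\le C.$$

The ordinary central limit theorem now applies.

**Corollary 1:** *Under Assumption A, independent copies of $\hat\pi_e$ satisfy*

$$\sqrt M\Big(\frac1M\sum_{i=1}^M\hat\pi_e^{(i)}-e\cdot\pi(t,z)\Big)\Rightarrow \mathcal N(0,\operatorname{var}\hat\pi_e).$$

*A root mean square error $\varepsilon\le1$ has expected cost at most $\Lambda_*^C\varepsilon^{-2}$. The same statements hold for $\hat V/u'(x)$ as an estimator of $V/u'(x)$.*

No time step, regression basis or nesting depth has to be adjusted as $M$ grows. Whenever the variance is positive, the usual Student interval has the correct asymptotic coverage.

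### 4.4 Optimality of the rate

**Theorem 4:** *Fix $K\ge2$ and $T$. Suppose a randomized algorithm estimates $V(0,0,0)$ with root mean square error at most $\varepsilon$, for logarithmic utility, in every market of every dimension that satisfies Assumption A with $\Lambda=1$. Then its worst-case expected cost is at least $\varepsilon^{-2+o(1)}$ as $\varepsilon\to0$.*

## 5 Applications

**Wealth-dependent risk aversion.** Assumption A covers power and logarithmic utilities and their finite sums with positive weights. For such a sum, $R_U$ is a weighted average of constants, and it is bounded and analytic in a strip. Wealth does not factor out of the problem. The two terms of (10) give separate unbiased estimators of the mean-variance demand and of the hedging demand.

**Many state variables.** Suppose $dY^i=b_i(Y)ds+s_i\,dW^i$, with $\sum s_i^2\le1$ and $|b|\le1$. Then $\Lambda=1$. For fixed $K$ and $T$, the cost is bounded independently of the numbers of factors and stocks. If instead $dY^i=-\tanh(Y^i)ds+dW^i$ for $i\le d$, then $\Lambda=\sqrt d$ and the cost per draw is $d^{O(\log\log d)}$.

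**Future states.** The bounds for $\hat\pi_e$ are uniform in $(t,z)$. In a market timing experiment, the estimator can therefore be evaluated at a simulated future state, and it is unbiased conditionally on that state.

## 6 Conclusion

In smooth incomplete markets with bounded coefficients, optimal portfolios can be estimated as ordinary expectations are, by averaging independent unbiased draws of finite expected cost. We have not treated portfolio constraints or unbounded coefficients such as those of affine models. We also do not know whether the factor $\log\log(3\Lambda)$ in the exponent is necessary.

## 7 Appendix A: proofs

Since $|(\log u')'|\le K$, bounded actions give $\|u'(x_s)\|_p\le Cu'(x)$ for each fixed $p$, and $\|u(x_T)-u(x)\|_2\le Cu'(x)$. Also $|u^{(k)}|\le C_ku'$ for $k\ge1$.

We use two facts from Kazamaki (1994). Suppose $\|\beta\|_{BMO}\le C$, meaning that $\mathbf E_\varsigma\int_\varsigma^T|\beta|^2ds\le C^2$ for all stopping times $\varsigma$.

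- Each moment of $\int|\beta|^2ds$ is bounded in terms of $C$ and its order.
- The measure $\mathbf Q$ with density $\mathcal E(\int\beta\cdot dW)_T$ satisfies the reverse Hölder bound $\mathbf E^{\mathbf Q}|X|\le C'\|X\|_p$, where $p<\infty$ and $C'$ depend only on $C$.

**Lemma 1:**

*(i) Let $Z_I$, $\emptyset\ne I\subset\{1,\dots,k\}$, be vector Itô processes with initial norms at most 1, and let $Z_I^*$ be the running maximum of $|Z_I|$. Suppose the drift of $Z_I$ and the Hilbert–Schmidt norm of its volatility are at most*

$$CZ_I^*+C_k\sum_{|P|\ge2}\prod_{J\in P}Z_J^*,$$

*where $P$ ranges over partitions of $I$. Then $\|Z^*_I\|_p\le\exp(C(k+p)^C)$.*

*(ii) If $Y_t$ is given and $\Psi$ is Lipschitz, then $\operatorname{var}\Psi(Y_s)\le C(s-t)\operatorname{Lip}(\Psi)^2$.*

*(iii) Let $d\omega=F\,ds+\zeta\cdot dW$, with $\omega$ and $\zeta$ bounded. If $|F|\le C(1+|\zeta|^2)$, then $|\omega|\le\|\omega_T\|_\infty+C$. If $|\omega|\le C$ and $|F|\le C|\zeta|^2+F^0$ with $F^0\geq 0$, then for stopping times $\varsigma\le t'$ and constants $|\omega^0|\le C$,*

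$$\mathbf E_\varsigma\int_\varsigma^{t'}|\zeta|^2ds\le C\,\mathbf E_\varsigma\Big[(\omega_{t'}-\omega^0)^2+\int_\varsigma^{t'}F^0ds\Big].$$

**Proof of Lemma 1:** (i) Let $N_I=\|Z_I^*\|_{2kp/|I|}$. The Burkholder inequality, whose constants do not depend on the dimension, and the Gronwall and Hölder inequalities give

$$N_I\le D\Big(1+\max_{|P|\ge2}\prod_{J\in P}N_J\Big),\qquad D=\exp(C(k+p)^C).$$

An empty maximum is zero. By induction, $N_I\le(2D)^{2|I|-1}$.

(ii) By (i), the semigroup of $Y$ multiplies Lipschitz constants by at most $C$. For smooth $\Psi$, the martingale with terminal value $\Psi(Y_s)$ therefore has an integrand of norm at most $C\|\sigma\|_{op}\operatorname{Lip}(\Psi)$. The general case follows by approximation.

(iii) A Girsanov change with kernel $-F\zeta/(1+|\zeta|^2)$ leaves a drift bounded by $C$, which proves the first claim. For the second, apply Itô's formula to $\cosh(C'(\omega-\omega^0))-1$ with $C'$ large. ■

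We next estimate the function that will turn out to be $\log V_x$. Fix $\kappa\in[0,1]$. Enlarge $W^2$ by $d+1$ coordinates, and add one of them, multiplied by $\kappa$, to each coordinate of $Z$. We keep the notation $\sigma_2$ and $L^a$, and write $c\cdot dW^2$ for the noise added to $x$. Consider

$$f_t+L^\pi f+\tfrac12|\beta|^2=0,\qquad f(T,\cdot)=\log u', \tag{11}$$

where

$$R=1-f_x,\qquad\pi=(\theta+\sigma_1^\top f_y)/R,\qquad\nu=\sigma_2^\top f_y+cf_x,\qquad\beta=(\pi-\theta,\nu).$$

Call a solution on $[t_0,T]$ *regular* if $R\ge1/(2K)$ and if $f-\log u'$ and all its derivatives are bounded.

**Lemma 2:** *A regular solution satisfies $|f-\log u'|\le C$, $1/K\le R\le K$ and $|D^kf|\le C_k$ for $k\ge1$. Under the feedback $\pi$, $|D_z^k\mathbf E\,u(x_T)|\le C_ku'(x)$ for $k\ge1$. The constants do not depend on $\kappa$, $t_0$ or $\Lambda$.*

**Proof of Lemma 2:** Let $Z$ follow the feedback $\pi$ from $(t,z)$. Its flow is smooth, with derivatives in every $L^p$, so the local martingales below are martingales. With $\varphi=f-x$, Itô's formula gives

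$$df=-\tfrac12|\beta|^2ds+\beta\cdot dW,$$

$$d\varphi=-\big(r+\tfrac12|\theta|^2+\tfrac12|\nu|^2\big)ds-\theta\cdot dW^1+(\nu-c)\cdot dW^2. \tag{12}$$

Let $\mathbf Q$ be the measure under which $B=W-\int\beta\,ds$ is Brownian.

*Step 1: BMO bounds.* The process $f-\log u'(x)$ vanishes at $T$. Its integrand is $(R_U\pi-\theta,\ \nu-(1-R_U)c)$, and its drift is at most $C(1+|\pi|^2+|\nu|^2)$ in absolute value. Since $R_U\ge1/K$, Lemma 1(iii) gives $|f-\log u'|\le C$ and $\|\beta\|_{BMO}\le C$.

*Step 2: risk aversion.* Put $\Omega=\partial x_s/\partial x$, $\eta=\pi_x$ and $\zeta=-\nu_x/R$. Differentiating (2) and (12) in the initial log wealth gives

$$d\Omega=\Omega\,\eta\cdot dB^1,\qquad d(R\Omega)=R\Omega\,\zeta\cdot dB^2.$$

Hence $\rho=\log R$ and $\vartheta=(-\eta,\zeta)$ satisfy

$$d\rho=\tfrac12(|\eta|^2-|\zeta|^2)ds+\vartheta\cdot(dW-\beta\,ds),\qquad\rho_T=\log R_U(x_T). \tag{13}$$

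A Girsanov change makes $\rho$ a martingale, so $1/K\le R\le K$. Lemma 1(iii) with $F^0=|\beta|^2$ gives $\|\vartheta\|_{BMO}\le C$.

*Step 3: the linearized system.* Consider

$$d\dot x=\dot\pi\cdot dB^1+F\,ds,\qquad d\dot\varphi=-\dot\theta\cdot dB^1+\dot\nu\cdot dB^2+\tilde F\,ds,\qquad\dot\varphi_T+R_T\dot x_T=E. \tag{14}$$

Put $\psi=\dot\varphi+R\dot x$, $\alpha=\dot\pi-\eta\dot x$ and $\tilde B^1=B^1-\int\eta\,ds$. By (13), $dR=R(|\eta|^2ds+\vartheta\cdot dB)$. Therefore

$$d\psi=(R\alpha-\dot\theta)\cdot d\tilde B^1+(\dot\nu+R\dot x\zeta)\cdot dB^2+(\tilde F+RF-\eta\cdot\dot\theta)ds,\qquad\psi_T=E, \tag{15}$$

$$d(\dot x/\Omega)=\Omega^{-1}(\alpha\cdot d\tilde B^1+F\,ds). \tag{16}$$

The pair $(\tilde B^1,B^2)$ is Brownian under a measure $\tilde{\mathbf Q}$ whose kernel $\beta+(\eta,0)$ has BMO norm at most $C$.

The first derivatives of the processes in a unit initial direction $v$ solve (14), with $F=-\tilde F=\dot r+\pi\cdot\dot\theta$ and $E=0$. In this case $\psi=f_y\cdot\dot Y$. Equation (15), the reverse Hölder bound and Lemma 1(i) yield

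$$|f_y\cdot v_y|\le C\,\mathbf E^{\tilde{\mathbf Q}}\Big[\sup|\dot Y|\int(1+|\pi|+|\eta|)ds\Big]\le C.$$

Thus $f_y$, $\pi$ and $\beta$ are bounded by $C$.

*Step 4: stability.* Keep the first derivatives, and let $\mathcal N^2=\mathbf E^{\mathbf Q}\int|\dot\pi|^2ds$. We have

$$|F|+|\dot\theta|\le C|\dot Y|,\qquad|\dot\varphi|\le C(|\dot x|+|\dot Y|),\qquad\mathbf E^{\mathbf Q}\sup|\dot Y|^2\le C.$$

The first equation in (14) gives

$$\mathbf E^{\mathbf Q}\sup\dot x^2\le C(1+\mathcal N^2),\qquad\mathcal N^2\le C(1+\mathbf E^{\mathbf Q}\dot x_T^2).$$

The product $\dot x\dot\varphi$ has $\mathbf Q$-drift $(\dot\varphi-\dot x)F-\dot\pi\cdot\dot\theta$ and terminal value $-R_T\dot x_T^2$. So $\mathbf E^{\mathbf Q}\dot x_T^2\le C(1+\mathcal N)$, and hence $\mathcal N\le C$. The second equation in (14) then bounds $\mathbf E^{\mathbf Q}\int|\dot\nu|^2ds$.

Return to $\mathbf P$ by the Cauchy–Schwarz inequality, and integrate along the segment from $z$ to $z^\circ$. Writing $\Delta$ for differences between the two solutions,

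$$\mathbf E\Big[|\Delta x_T|+\Big(\int|\Delta\beta|^2ds\Big)^{1/2}\Big]\le C|z-z^\circ|. \tag{17}$$

*Step 5: exponential moments.* Subtracting two copies of (13) gives

$$d\Delta\rho=\Delta\vartheta\cdot(dW+\Gamma\,ds)-\vartheta^\circ\cdot\Delta\beta\,ds,\qquad|\Gamma|\le|\vartheta|+|\vartheta^\circ|+|\beta|.$$

By the two BMO facts, for some fixed $p$,

$$|\Delta\rho_t|\le C\Big\|\,|\Delta\rho_T|+\Big(\int|\Delta\beta|^2ds\Big)^{1/2}\Big\|_p.$$

The variable inside the norm is bounded by $C$, and (17) bounds its mean. Thus $\rho(t,\cdot)$ is Hölder continuous, with exponent $1/p$ and constant $C$.

Let $t'-t\le\epsilon\le1$. Replacing $x_{t'}$ by $x$ changes $\rho(t',Z_{t'})$ by at most $C\epsilon^{1/(2p)}$ in $L^2$. By inf-convolution, $\rho(t',x,\cdot)$ is uniformly within $C\epsilon^{1/(2p)}$ of a function with Lipschitz constant $C\epsilon^{1/(2p)-1/2}$. Lemma 1(ii) gives $\operatorname{var}\rho_{t'}\le C\epsilon^{1/p}$. Lemma 1(iii) then gives

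$$\mathbf E\int_t^{t'}|\vartheta|^2ds\le C\epsilon^{1/p},$$

uniformly in $(t,z)$. Since $\vartheta_s$ is a function of $(s,Z_s)$, Khasminskii's lemma and the Markov property bound $\mathbf E\exp(\lambda\int|\vartheta|^2ds)$ for every $\lambda$, in terms of $\lambda$, $K$ and $T$. Consequently $\sup\Omega^{\pm1}$ and $(d\tilde{\mathbf Q}/d\mathbf P)^{\pm1}$ have all moments, with bounds of the same kind.

*Step 6: higher derivatives.* For a solution of (14), define

$$\mathcal S=\sup(|\dot x|+|\dot\varphi|)+\Big(\int(|\dot\pi|^2+|\dot\nu|^2)ds\Big)^{1/2},$$

$$\mathcal D=|\dot x_t|+|E|+\int(|F|+|\tilde F|)ds+\Big(\int|\dot\theta|^2ds\Big)^{1/2}.$$

Under $\tilde{\mathbf Q}$, the Doob and Burkholder inequalities bound $\psi$ and its integrands in (15), and hence $\alpha$. Equation (16) then bounds $\dot x$, and the definitions recover $\dot\pi$, $\dot\nu$ and $\dot\varphi$. This argument uses Hölder's inequality a fixed number of times, against the variables controlled in Step 5. It gives

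$$\|\mathcal S\|_p\le\Theta(P)\|\mathcal D\|_{p'},\qquad2\le p\le P,\qquad\frac1{p'}=\frac1p-\frac1{2P}, \tag{18}$$

where $\Theta(P)\geq 1$ depends only on $P$, $K$ and $T$. If $|\vartheta|\le C$, we can take $\Theta(P)=\exp(CP^2)$.

Differentiate (2) and (12) $j\le k$ times in the direction $v$. The $j$th derivatives solve (14), with $\dot\theta=\theta^{(j)}$ and

$$F=r^{(j)}+\sum_{i<j}\tbinom ji\pi^{(i)}\cdot\theta^{(j-i)}-\tfrac12\sum_{0<i<j}\tbinom ji\pi^{(i)}\cdot\pi^{(j-i)},$$

$$\tilde F=-(r+\tfrac12|\theta|^2)^{(j)}-\theta^{(j)}\cdot(\pi-\theta)-\tfrac12\sum_{0<i<j}\tbinom ji\nu^{(i)}\cdot\nu^{(j-i)}.$$

The term $E$ collects the terms of the chain rule for $\varphi_T=\log u'(x_T)-x_T$ that contain at least two derivatives of $x_T$ as factors.

Let $\mathcal S_j$ be the corresponding value of $\mathcal S$, and put $\mathcal Y=1+\sum_{1\le i\le k}\sup|Y^{(i)}|$. By Lemma 1(i), $\|\mathcal Y^k\|_{8k}\le C_k$. At order $j$, $\mathcal D$ is at most $C_k$ times a sum of terms of two kinds:

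- $\mathcal Y^k$, or $\mathcal Y^k\mathcal S_i$ with $i<j$;
- products of at least two factors $\mathcal S_i$ whose indices add up to $j$.

Take $P=4k$ and measure $\mathcal S_j$ in $L^{P/(2j-1)}$. In a product of the second kind, the reciprocal exponents add up to at most $(2j-2)/P$. Terms of the first kind also leave the room required by (18). Induction gives

$$\|\mathcal S_j\|_{P/(2j-1)}\le(C_k\Theta(4k))^{2j-1}.$$

This bounds $\varphi^{(k)}_t=D^k\varphi(t,z)[v,\dots,v]$, and polarization bounds $D^kf$. The case $k=2$ shows that $|\vartheta|\le C$. So $\Theta(4k)$ is moderate, and so are all the bounds. The last assertion follows by differentiating $u(x_T)$ and applying Hölder's inequality. ■

**Proof of Theorem 1:** We use the classical local existence theorem for

$$w_t+\operatorname{tr}\big(\mathsf a(z,Dw)D^2w\big)+\mathsf h(z,Dw)=0$$

(see Lunardi (1995), Chapter 8, with Schauder estimates for higher derivatives). Suppose $\mathsf a$ is uniformly positive definite, and that $\mathsf a$, $\mathsf h$ and all their derivatives are bounded when $Dw$ is bounded. Then terminal data in $C_b^\infty$ give a solution in $C_b^\infty$ on an interval whose length depends only on the equation and on the $C_b^3$ norm of the data.

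For $\kappa>0$, apply this to $w=f-\log u'$. In the denominator of $\pi$, first replace $R$ by a smooth function of $R$ that is bounded away from zero and equals $R$ above $1/(2K)$. By continuity and Lemma 2, $R\ge1/K$ throughout, so the replacement is inactive. The bounds of Lemma 2 extend the solution to $[0,T]$ in finitely many steps. They are uniform in $\kappa$, and (11) bounds the time derivatives. The Arzelà–Ascoli theorem gives a regular solution for $\kappa=0$.

Let $x$ follow the feedback $\pi$, and let $\tilde x$ be any other log wealth process. By (12), $e^{\varphi+\tilde x}$ is a positive local martingale, and $e^{\varphi+x}=e^f$ is a martingale. Since $e^{\varphi_T}=U'(e^{x_T})$, concavity gives

$$\mathbf E\,u(\tilde x_T)\le\mathbf E\,u(x_T)+e^{\varphi_t}(e^{\tilde x_t}-e^{x_t}).$$

Thus $\pi$ is optimal, $V=\mathbf E\,u(x_T)$ and $V_x=e^f$. It follows that $A=Re^f$, which gives (3) and the bounds involving $c_0$.

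The Kolmogorov equation gives $V_t+L^\pi V=0$, and completing the square gives (4). The spatial bounds follow from Lemma 2. The time bounds follow by differentiating $V_t=-L^\pi V$, because each trace term contains two factors of Hilbert–Schmidt norm at most $C_k\Lambda$. ■

**Lemma 3:** *In the rule of Section 3.2, suppose the mean payoff of the pilot is within $\tau^{7/5}u'$ of $V(t_N,\cdot)$ at every state. Then, given the state at $t_0$,*

$$\mathbf E\int_{t_0}^{t_N}u'(x_s)\,|a_s-\pi(s,Z_s)|^2ds\le C\tau^{13/5}u'(x_0).$$

**Proof of Lemma 3:** Normalize $u'(x_0)=1$. Let $x^j=x_0+j\tau^{1/10}$, and let $v^j(y)$ be the mean payoff of the pilot from $(t_N,x^j,y)$.

With $L_Y$ the generator of $Y$, equation (4) gives $V_t+L_YV=-H$, where $H=rV_x+\frac12A|\pi|^2$. At the points $x^j$, both $H$ and $H_y$ are bounded by $C$. Along the Euler path of $Y$,

$$v^j(y_N)=V(t_i,x^j,y_i)+\int_{t_i}^{t_N}V_y(s,x^j,Y_s)\cdot\sigma(\bar Y_s)dW_s+e_i^j.$$

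The remainder $e_i^j$ has three parts: the bias of the pilot, the integral $-\int H\,ds$, and a freezing error whose $L^2$ norm is at most $C\tau\Lambda^2\sqrt h\le C\tau^3$. Hence $|\mathbf E_{t_i}e_i^j|\le C\tau$.

The strong error of the Euler scheme is at most $C\Lambda\sqrt h$. With Lemma 1(ii), this shows that $\int H\,ds$ has standard deviation at most $C\tau^{3/2}$. Therefore $\operatorname{var}e_0^j\le C\tau^{14/5}$.

Put $\Delta_i=W^1_{t_{i+1}}-W^1_{t_i}$ and $\gamma_i^j=\mathbf E_{t_i}[e_0^j\Delta_i]/h$. Bessel's inequality gives

$$\sum_ih\,\mathbf E|\gamma_i^j|^2\le\operatorname{var}e_0^j\le C\tau^{14/5}. \tag{19}$$

The Itô isometry and Theorem 1 give

$$\big|\mathbf E_{t_i}[v^j(y_N)\Delta_i]/h-\sigma_1^\top V_y(t_i,x^j,y_i)\big|\le|\gamma_i^j|+C\tau^2.$$

Suppose $|x_i-x_0|\le\tau^{1/10}$. A fresh continuation of $Y$ has the same conditional law as the actual one, since actions do not affect $Y$. By interpolation, the conditional means of the first two averages in the rule are within $C\tau^{4/5}$ of $V_x$ and $V_{xx}$. By (6), the conditional mean of the third is within

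$$C\tau+C\tau^{-1/10}\sum_j|\gamma_i^j|$$

of $\sigma_1^\top V_{xy}$. By (19), these squared errors, weighted by $h$ and summed over $i$, have expectation at most $C\tau^{13/5}$.

Derivatives of the interpolant do not change when $u(x_0)$ is subtracted from all payoffs. The sampling variances at each date are therefore at most $C\Lambda^2\tau^{-11/5}/(hM)$. Their weighted sum is at most $C\tau^{14/5}$. Because of the floor on the denominator and the projection, the error of the action is at most $C$ times the errors of the three averages.

The remaining event contributes at most $C\tau^{13/5}$, because

$$\mathbf E\big[u'(x_i)\mathbf 1_{\{|x_i-x_0|>\tau^{1/10}\}}\big]\le\tau^{-2/5}\,\mathbf E\big[u'(x_i)|x_i-x_0|^4\big]\le C\tau^{8/5}.$$

Finally, $\pi(s,Z_s)$ moves by at most $C\tau^2$ in $L^4$ during one step. ■

**Proof of Theorem 2:** Sum Lemma 3 over the blocks and use (5). If every pilot has bias at most $\tau^{7/5}u'$, the resulting run has bias at most $C\tau^{8/5}u'$. This is at most $\tau^{3/2}u'$ for $\tau\le\tau_0$, where $\tau_0\le1/3$ depends only on $K$ and $T$.

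At level 0, use $\tau_0$, and take as the pilot of each block the level 0 procedure started at the end of that block. At date $T$ the payoff is $u(x)$. By backward induction over the blocks, the procedure is well defined and has bias at most $\tau_0^{3/2}u'$ from every date and state.

At level $j\ge1$, use $\tau_j=\tau_{j-1}^{15/14}$, with level $j-1$ as the pilot. Since $\tau_j^{7/5}=\tau_{j-1}^{3/2}$, the bias is at most $\tau_j^{3/2}u'$.

Level 0 has nesting depth at most $T/\tau_0+2$, so it costs at most $(3\Lambda)^C$. Level $j$ multiplies the cost by at most $C\tau_j^{-1}N^2M\le(\Lambda/\tau_j)^{16}$, if $\tau_0$ is small enough. At most $C\log\log(3\Lambda)$ levels have $\tau_j>1/\Lambda$. At the other levels, $\Lambda\le1/\tau_j$. Since $\prod_{i\le j}\tau_i\ge\tau_j^{15}$, level $j$ costs at most $\Lambda_*^C\tau_j^{-480}$.

Averaging payoffs now estimates $V$ with root mean square error $\gamma u'$ at cost $\Lambda_*^C\gamma^{-O(1)}$. Here and below, $O(1)$ is an absolute constant. Differences with spacing $\gamma^{1/3}$, and polarization, estimate first and second derivatives in unit directions with error $C\gamma^{1/3}u'$.

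Next use

$$\Pi_\gamma\sigma_1^\top V_{xy}=\mathbf E\big[\Pi_\gamma\xi^1\,D^2V[e_0,(0,\sigma_1\xi^1)]\big].$$

By (6), $|\Pi_\gamma\xi^1|\,|\sigma_1\xi^1|$ has $L^2$ norm at most $C\Lambda^2/\gamma$. Average $\lceil\Lambda^4\gamma^{-4}\rceil$ draws, estimating each derivative in unit directions with error $\gamma^2\Lambda^{-2}u'$. Insert the result in (3), with the same floor on the denominator as before. This estimates $\pi$ with error $C\gamma$ at cost $\Lambda_*^C\gamma^{-O(1)}$.

For $k\ge1$, polarization reduces the problem to $2^k$ derivatives along lines. On each line, interpolate estimates of $\pi$ with error $\gamma^2$ at $2k+1$ points with spacing $\gamma^{1/k}$. The interpolation constants are moderate, so the $k$th derivative has error at most $C_k\gamma$. Replace $\gamma$ by $\gamma/C_k$ and project on the ball of radius $\bar\pi_k$. ■

**Lemma 4:** *Consider a call of order $k$ with parameter $\delta\le1$. Its runs have moments of all orders. Suppose the calls it makes are unbiased, with standard deviation at most $\epsilon u'$, where $\epsilon\le c_0/4$. Then the call is unbiased, and its standard deviation is at most*

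$$C_k\big(\delta^{1/2}+\delta^{-1/2}\Lambda^2\epsilon^2\big)u'(x).$$

**Proof of Lemma 4:** The actions of a $\delta$-run satisfy

$$|a_\emptyset|\le\bar\pi_0,\qquad|a_I|\le\sum_P\bar\pi_{|P|}\prod_{J\in P}|\bar Z_J|.$$

Since $\bar\pi_0,\bar\pi_1\le C$, formula (7) shows that the coefficients $Z_I$, $I\ne\emptyset$, satisfy the hypothesis of Lemma 1(i). This gives the moments and justifies (5).

Let $\mathcal J$ denote any factor of the form

$$C_k\Big(1+\sum_{I\ne\emptyset}Z_I^*\Big)^{C(k+1)^C}.$$

Each fixed moment of $\mathcal J$ is moderate. For each fixed $p$, we also have $\|Z_s-\bar Z_s\|_p\le C_k\Lambda\sqrt h$, and $\Lambda^2\sqrt h\le\delta$.

The estimators of Theorem 2 used in the run have $L^2$ error at most $\delta^2$ and are bounded by $C_k$. Their $L^8$ error is thus at most $C_k\delta^{1/2}$. With the bounds of Theorem 1, this gives

$$\|a_s-\pi(s,Z_s)\|_8\le C_k\delta^{1/2}. \tag{20}$$

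Now condition on the run, on $s$ and on $\xi$, and put $w=u'(x_{s,\emptyset})$. The hatted derivatives are unbiased. The error of $\widehat{D^2V}[v,v']$ has $L^2$ norm at most $\mathcal J\epsilon w|v||v'|$, and a similar bound holds for $\widehat{DV}$.

The base coefficient of $1-\hat A_i/A_0$ has $L^2$ norm at most $1-c_0^2+2c_0\epsilon\le\varrho$. The rest of this jet has $L^2$ norm at most $\mathcal J$. A product of more than $k$ jets with zero base coefficient vanishes. By independence,

$$\Big\|\prod_{i\le l}(1-\hat A_i/A_0)\Big\|_2\le\varrho^{l-k}(1+l\mathcal J)^k.$$

Since $\|\varrho^{-l}\mathbf 1_{\{L\ge l\}}\|_2=\varrho^{-l/2}$, the series (8) converges absolutely in $L^2$. Its mean is $1/A$, and $\|\hat I\|_2\le\mathcal J/w$.

The conditional mean of $\hat g_1\hat g_2\hat I$ is therefore $g^2/A$. Averaging over $\xi$ turns it into $A(a_s-\pi)\cdot(a_s-\pi)$. The other two terms in (9) average to $\mathcal G_s$. By (5), the call is unbiased, provided that $\mathcal C$ is integrable.

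To bound $\mathcal C$, put $\Xi=|\xi^1\cdot a_s|+|\xi^1\cdot\theta|+|\sigma_1\xi^1|$. Conditionally,

$$\|\hat g_1\hat g_2\hat I\|_2\le\mathcal Jw\big(|\xi^1\cdot(a_s-\pi)|+\epsilon\,\Xi\big)^2.$$

As a function of $\xi$, $\Xi$ has $L^4$ norm at most $\mathcal J\Lambda$, and $\xi^1\cdot(a_s-\pi)$ has $L^4$ norm at most $C|a_s-\pi|$. By (20) and Hölder's inequality, the unconditional $L^2$ norm of $\hat g_1\hat g_2\hat I$ is at most $C_k(\delta+\Lambda^2\epsilon^2)u'(x)$.

Given the run and $s$, the other two terms in (9) have $L^2$ norm at most $\mathcal Jw\Lambda|Z_s-\bar Z_s|$. Unconditionally this is at most $C_k\delta u'(x)$. Thus

$$\|\mathcal C\|_2\le C_k(\delta+\Lambda^2\epsilon^2)u'(x).$$

The random inclusion of $\mathcal C/\delta$ multiplies this norm by $\delta^{-1/2}$. The average of the payoffs has standard deviation at most $C_k\delta^{1/2}u'(x)$. ■

**Proof of Theorem 3:** Choose an increasing moderate sequence $H_n\ge4/c_0$ such that, for every call of depth $n$:

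- the constant in Lemma 4 is at most $H_n$;
- the expected number of calls it makes is at most $H_n\delta_n$;
- its expected cost, apart from those calls, is at most $H_n\delta_n^{-2\ell-3}\Lambda_*^C$.

The second property holds because (7) has a moderate number of terms and $\mathbf EL\le C$. The third follows from Theorem 2, since there are $O(\delta_n^{-1})$ runs of at most $C\Lambda^4\delta_n^{-2}$ steps. The sequence $H_n$ does not depend on $\delta_0$.

Because $\log H_n$ grows polynomially and $q^n$ exponentially, we can choose $\delta_0=(3\Lambda)^{-C}$ so that

$$4\Lambda^2H_{n+1}^2\le\delta_n^{-(q-1)}=\delta_n/\delta_{n+1}\qquad\text{for all }n\ge0. \tag{21}$$

Since $q-1\le1/4$, this implies $2H_n\le\delta_n^{-1/8}$.

*Cost.* A call of depth $n$ makes at most $\delta_n^{1/2}$ calls on average, and its own expected cost is at most $\delta_n^{-\ell_1}\Lambda_*^C$. Starting from one call of depth 0, the expected number of calls of depth $n$ is at most

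$$\prod_{j<n}\delta_j^{1/2}=\delta_0^{(q^n-1)/(2(q-1))}=(\delta_n/\delta_0)^{2\ell_1}.$$

The total expected cost is therefore at most

$$\Lambda_*^C\,\delta_0^{-2\ell_1}\sum_n\delta_n^{\ell_1},$$

which is again of the form $\Lambda_*^C$. In particular, the tree of calls is almost surely finite.

*Mean and variance.* Put $\epsilon_n=2H_n\delta_n^{1/2}$. By (21), $\epsilon_n\le c_0/4$ and $\Lambda^2\epsilon_{n+1}^2\le\delta_n$.

For the analysis only, let the calls of some depth $n^*$ return exact values. By Lemma 4 and backward induction, each call of depth $n<n^*$ is then unbiased, with standard deviation at most $\epsilon_nu'$.

Use the same random draws for every $n^*$. Since the tree is finite, the modified output at depth 0 equals the actual output for all large $n^*$, almost surely. The modified outputs are bounded in $L^2$, hence uniformly integrable. The actual output is therefore unbiased, and by Fatou's lemma its standard deviation is at most $\epsilon_0u'(x)$.

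This proves the claims for $\hat V$. In (10), the first factor has mean $A\,e\cdot\pi$ and $L^2$ norm at most $Cu'(x)$. By the proof of Lemma 4, the independent factor $\hat I$ has mean $1/A$ and $L^2$ norm at most $C/u'(x)$. Together they use at most $C$ calls of depth 0 on average. ■

**Proof of Theorem 4:** We use the random sign argument of Bakhvalov (1959). For a large integer $j$, take $d=j^2$, $m=1$, $\theta=0$ and $Y=W^2/\sqrt d$. Then $\Lambda=1$ and

$$V(0,0,0)=\mathbf E\int_0^Tr(Y_s)\,ds.$$

Let $\chi\ge0$ be a fixed Gevrey function of order 2, equal to 1 on $[0,1/16]$ and to 0 beyond $1/4$. The $k$th derivative of $\chi(|y|^2)$ has norm at most $Ce^{k^2}$ in every dimension.

Divide $[0,d^{-1/2}]^d$ into $n=2^{jd}$ cubes, with side $w=2^{-j}d^{-1/2}$ and centers $y_i$. For signs $s_i$, put

$$r(y)=C^{-1}e^{-(\log w)^2}\sum_is_i\,\chi(|y-y_i|^2/w^2).$$

Since $w^{-k}\le\exp(k^2+(\log w)^2)$, Assumption A holds for all signs when $C$ is large.

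For $s\in[T/2,T]$, the density of $Y_s$ on the large cube is at least $e^{-Cd}$. Also $\int\chi(|y|^2)dy\ge e^{-Cd\log d}$. Each sign therefore enters $V(0,0,0)$ with a coefficient of at least $n^{-1}e^{-Cj^2\log j}$.

Choose the signs independently and uniformly. An evaluation reveals at most one of them. If the expected cost is at most $n/2$, at least $n/2$ signs remain unseen on average, and they are conditionally independent and uniform. The mean square error, averaged over the signs, is then at least

$$\tfrac12n^{-1}e^{-Cj^2\log j}=n^{-1-o(1)},$$

because $\log n=j^3\log2$. Consecutive values of $n$ differ by a factor $n^{o(1)}$, and the claim follows. ■
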